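# Short Convergence Proofs for the Meyer–Polak Algorithm Models

Claude

*Autonomous unpublished manuscript*

## Introduction

Many optimization algorithms call, at every iteration, for the exact solution of a subproblem that can only be solved approximately. Meyer and Polak [1] gave two general ways of removing this requirement. One truncates an inner iteration after a growing number of steps. The other solves the subproblem to a precision ε and accepts the result if the cost falls by at least ε. Their main result is that, on a compact set and under closedness and continuity assumptions, every cluster point of an infinite sequence generated in either way is desirable. For truncation, the inner iteration must also converge monotonically. The result is Theorem 1 of [1] for ε-approximations, and Propositions 5 and 6 of [1] for truncation.

Models of this kind go back to Zangwill [2] and Polak [3], and their hypotheses have since been weakened and compared (see [4], [5], [6], [7]). For closed maps, the usual proof is Zangwill's. Given a cluster point z\*, one extracts a subsequence along which the successors also converge, say to z\*\*. One shows that z\*\* is an exact successor of z\*, and then that the two points have the same cost. This is the plan of [1], and the same extraction appears in later work such as [8, Theorem C.1].

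In this paper we do not construct z\*\*. We use the cost of z\* to define a closed set that contains every iterate, and hence contains z\*. For ε-approximations, membership of z\* in this set means that z\* has an ε-approximate successor a with

$$\xi(z^*)\le \xi(a)\le \xi(z^*)-\varepsilon ,\qquad \varepsilon\ge 0,$$

where ξ is the cost. This one line shows both that the successor is exact and that it gives no improvement. We never need to prove that the costs converge or that the precisions tend to zero.

Section I gives the setting. Section II treats both truncation models in a single proof, and Section III treats ε-approximations. These two sections can be read independently. No hypothesis of [1] is strengthened, and the proofs use only elementary properties of compact sets.

## I. Abstract Models for Descent Procedures

Let T be a compact subset of Rⁿ, some of whose points are called *desirable*, and let ξ be a map from T into R. A point-to-set map is *closed* if its graph is a closed set. We write N for the nonnegative integers.

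A conceptual algorithm moves from z to a point of a set A(z) ⊂ T for as long as this lowers ξ. Two sets of assumptions are used for such algorithms.

**Hypothesis 1** [Zangwill].

(i) If ξ(a) ≥ ξ(z) for some a in A(z), then z is desirable.

(ii) ξ is continuous.

(iii) A is closed.

**Hypothesis 2** [Polak].

(i) If ξ(a) ≥ ξ(z) for some a in A(z), then z is desirable.

(ii) ξ is continuous or bounded below.

**Remark.** Hypothesis 2 of [1] has a third part, which we shall not need.

Every infinite sequence {zᵢ} considered below lies in T and satisfies ξ(zᵢ₊₁) ≤ ξ(zᵢ). If ξ is continuous and z\* is a cluster point of such a sequence, then

$$\xi(z^*)\le \xi(z_i)\quad\text{for all } i. \tag{1}$$

Indeed, the closed set {z ∈ T | ξ(z) ≤ ξ(zᵢ)} contains zᵢ, zᵢ₊₁, …, and therefore contains z\*.

## II. Convergence of Truncation Methods

We write the two truncation models of [1] in a common notation. Let W be a compact subset of Rⁿ, and let U be a map from T into the subsets of W, with graph

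$$G=\{(z,w)\mid z\in T,\ w\in U(z)\}.$$

Let maps α: T → R, β: G → R and b: G → T be given. The conceptual step from z solves β(z,w) = α(z) for w in U(z) and moves to b(z,w).

For (z,y) in G and j in N, let m(z,y,j) be the point returned by j steps of an inner procedure started at y. A *truncation function* is a map ℓ: N → N with ℓ(i) → ∞.

**Algorithm 1.** Fix a truncation function ℓ.

Step 0: Choose z₀ in T and put i = 0.

Step 1: Choose yᵢ in U(zᵢ). Put wᵢ = m(zᵢ, yᵢ, ℓ(i)) and zᵢ₊₁ = b(zᵢ, wᵢ).

Step 2: Stop if ξ(zᵢ₊₁) ≥ ξ(zᵢ). Otherwise increase i by one and return to Step 1.

**Hypothesis 3.**

(i) If some w in U(z) satisfies β(z,w) = α(z) and ξ(b(z,w)) ≥ ξ(z), then z is desirable.

(ii) α, β, b and ξ are continuous.

(iii) U is closed, so that G is compact.

**Hypothesis 4.**

(i) m(z,y,j) lies in U(z) for all (z,y) in G and j in N.

(ii) For each (z,y) in G, the sequence β(z, m(z,y,j)) is nonincreasing in j and has limit α(z).

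(iii) For each j, the function (z,y) ↦ β(z, m(z,y,j)) is upper semicontinuous on G.

**Proposition 1.** Under Hypotheses 3 and 4, if Algorithm 1 generates an infinite sequence {zᵢ}, then each cluster point z\* of this sequence is desirable.

**Proof.** Put r(z,w) = β(z,w) − α(z), and let η > 0. By Hypothesis 4 and the continuity of α, the sets

$$\{(z,y)\in G\mid r(z,m(z,y,j))<\eta\},\qquad j\in N,$$

are open in G, increase with j, and cover G. Since G is compact, they equal G for all large j. Hence 0 ≤ r(zᵢ,wᵢ) < η for all large i, the lower bound coming from Hypothesis 4(ii). Thus r(zᵢ,wᵢ) → 0.

The set

$$\{(z,\,r(z,w))\mid (z,w)\in G,\ \ \xi(b(z,w))\ge \xi(z^*)\}$$

is a continuous image of a compact set, so it is closed. By (1) it contains every point (zᵢ, r(zᵢ,wᵢ)), and hence it contains (z\*, 0). This is the condition of Hypothesis 3(i) at z\*. ∎

**Remark.** Proposition 1 contains both truncation results of [1].

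(a) Take W = T, β(z,w) = γ(w) and b(z,w) = w, with γ as in [1]. Then Algorithm 1 is Algorithm 6 of [1], and Hypotheses 4, 7 and 9 of [1] give our Hypotheses 3 and 4. This proves Proposition 5 of [1].

(b) Take U(z) = W for every z, where W is the fixed set called U in [1]. Then Algorithm 1 is Algorithm 7 of [1], and Hypotheses 6, 8 and 10 of [1] give our Hypotheses 3 and 4. This proves Proposition 6 of [1].

In these identifications, part (ii) of Hypotheses 9 and 10 of [1] is our Hypothesis 4(iii) written with ε and δ. The solvability assumptions, Hypotheses 3 and 5 of [1], are not used.

**Remark.** The first paragraph of the proof is the classical covering argument for Dini's theorem. It deals with the inner procedure without reference to z\*, so no limit of the starting points yᵢ is needed. The second paragraph replaces the three facts about z\*\* that are proved one at a time in [1].

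## III. Convergence of ε-Approximation Methods

Let B be a map from [0,∞) × T into the subsets of T. We regard B(ε,z) as the set of possible results of a step from z computed to precision ε. The following is Algorithm 14 of [1].

**Algorithm 2.** Fix $\bar\varepsilon>0$.

Step 0: Choose z₀ in T and put i = 0.

Step 1: Put $\varepsilon=\bar\varepsilon$.

Step 2: Choose y in B(ε, zᵢ).

Step 3: If ξ(y) > ξ(zᵢ) − ε, halve ε and return to Step 2. Otherwise put εᵢ = ε and zᵢ₊₁ = y, increase i by one, and return to Step 1.

All that we shall use about an infinite sequence generated by this algorithm is that, for every i,

$$0\le\varepsilon_i\le\bar\varepsilon,\qquad z_{i+1}\in B(\varepsilon_i,z_i),\qquad \xi(z_{i+1})\le\xi(z_i)-\varepsilon_i. \tag{2}$$

The next assumption is Hypothesis 11 of [1].

**Hypothesis 5.**

(i) B(0,·) = A.

(ii) B is closed as a map of the pair (ε,z).

**Theorem 1** ([1, Theorem 1]). Under Hypotheses 1 and 5, if Algorithm 2 generates an infinite sequence {zᵢ}, then each cluster point z\* of this sequence is desirable.

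**Proof.** Consider the triples (z, ε, a) in $T\times[0,\bar\varepsilon]\times T$ such that

$$a\in B(\varepsilon,z),\qquad \xi(z^*)\le\xi(a)\le\xi(z)-\varepsilon. \tag{3}$$

Since B is closed and ξ is continuous, these triples form a compact set, so their first components form a closed set. By (1) and (2), each triple (zᵢ, εᵢ, zᵢ₊₁) satisfies (3). The closed set therefore contains every zᵢ, and hence z\*. But for z = z\*, (3) forces ε = 0, so it gives a point a in A(z\*) with ξ(a) ≥ ξ(z\*). Thus z\* is desirable. ∎

**Remark.** Since (2) allows εᵢ = 0, the same proof gives Zangwill's theorem for infinite sequences under Hypothesis 1. One takes B(ε,z) = A(z) for all ε.

**Remark.** The shortest form of the usual proof known to us has five steps:

(a) The costs ξ(zᵢ) converge.

(b) Consequently εᵢ → 0.

(c) Along some subsequence, (zᵢ, zᵢ₊₁) → (z\*, z\*\*).

(d) By (b) and closedness, z\*\* lies in A(z\*).

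(e) By (a) and continuity, ξ(z\*\*) = ξ(z\*).

In [1], step (b) is proved along a subsequence by contradiction, and step (e) is left implicit. In the proof above, one projection does the work of (c) and (d). The three limit statements (a), (b) and (e) are not needed, and only the bound (1) takes their place.

Meyer and Polak also state, without proof, a companion theorem in which closedness is replaced by locally uniform descent. We include it for completeness. Its proof is the familiar argument of Polak (see [3], [4]), and we claim no novelty for it. The assumption is Hypothesis 12 of [1].

**Hypothesis 6.**

(i) B(0,·) = A.

(ii) Whenever ξ(a) < ξ(z) for every a in A(z), there are ρ, δ, σ > 0 such that ξ(y) ≤ ξ(z′) − σ for all z′ in T with ‖z′ − z‖ ≤ ρ, all ν in [0,δ], and all y in B(ν,z′).

**Theorem 2** ([1, Theorem 2]). Under Hypotheses 2 and 6, if Algorithm 2 generates an infinite sequence {zᵢ}, then each cluster point of this sequence is desirable.

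**Proof.** Suppose that z in T is not desirable. By Hypothesis 2(i), Hypothesis 6(ii) applies at z. Each step from a point zᵢ with ‖zᵢ − z‖ ≤ ρ lowers ξ by at least min(δ,σ). This follows from (2) if εᵢ > δ, and from Hypothesis 6(ii) if εᵢ ≤ δ. No step raises ξ, and ξ is bounded below by Hypothesis 2(ii) and the compactness of T. So there are only finitely many such steps, and z is not a cluster point. ∎

## IV. Conclusion

The proofs of Proposition 1 and Theorem 1 rest on the same observation. No step of a descent method falls below the cost of a cluster point, and the admissible steps that stay at or above this level form a compact set. A continuous image of that set then shows that the cluster point is desirable.

The theorems are those of Meyer and Polak, and the tools are classical. Confining a trajectory to a compact set above its limiting level is familiar from Lyapunov's direct method. The closedness of the projection is the standard reason why a closed map into a compact set is upper semicontinuous (see [9]). Our contribution is the choice of the sets, especially (3), which yields exactness and absence of descent together. We do not know of an earlier proof of this form, although we have not compared it in detail with the proofs in [4]–[7].
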